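\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,bm,framed,lettrine,algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\tOm}{\tilde{\Omega}}
\newcommand{\users}{\mathcal{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}
\title{The Switching Regret of Online Caching\\ on Every Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online uncoded caching on a network $G$ of $m$ caches. In each slot, a user attached to one cache or to two adjacent caches requests an arbitrary file. A hit earns a unit reward and every fetch costs $D\ge1$. For a single cache, a constant fetch cost is known to leave the order of the regret unchanged. We show that in a network this depends on the topology, and we determine the dependence. For caches of sufficiently large polylogarithmic capacity and for long horizons $T$, the minimax switching regret of \emph{every} network is $\sqrt{D\Lambda(G)T}$ up to polylogarithmic factors. The parameter $\Lambda(G)$ is built from the congestion and the length of routes in $G$. Thus the regret grows like $\sqrt m$ on every planar network, like $m^{2/3}$ on the three-dimensional grid, and like $m$ on the hypercube. For caches of arbitrary capacity $C$, the worst network has regret $\tilde\Theta(m\sqrt{DCT})$, which a nested \textsc{Follow the Perturbed Leader} policy attains.
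\end{abstract}

\section{Introduction}
\lettrine{C}{aching} policies are often judged by their regret against the best fixed placement of files \cite{paschos,bbs}. A policy that learns must replace files, and each replacement costs a download. Mukhopadhyay and Sinha \cite{ms} showed that this is harmless for one cache of capacity $C$: \textsf{Follow the Perturbed Leader} (\textsf{FTPL}) has regret $\tO(\sqrt{(1+D)CT})$ when each fetch costs $D$. They proposed extending the result to several caches that share users, as in femtocaching \cite{femto}.

The existing guarantees for networks relax this problem in one of three ways. Some allow fractional or coded placements \cite{paschos,bbs}. Some leave the fetch cost out of the regret \cite{leadcache}. Others compete with only a $1-1/e$ fraction of the best placement \cite{li,mhaisen}. For the unrelaxed problem, the best bound we know of treats each placement as an expert and runs a low-switching experts algorithm \cite{kv,geulen,dm}. With $m$ caches and $N$ files this gives $O(mC\sqrt{DT\ln N})$, whereas free fetches would allow $O(\sqrt{mCT\ln N})$. This leaves open whether the regret grows like $\sqrt m$ or like $m$, and which property of the network decides.

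\paragraph{Contributions} Our main result, Theorem \ref{thm:main}, answers this question network by network. It identifies a routing parameter $\Lambda(G)\in[m,m^2]$ such that the minimax switching regret is $\sqrt{D\Lambda(G)T}$, up to logarithms and a power of $C$. Planar networks have $\Lambda(G)\le15m$, even though their treewidth can be of order $\sqrt m$. The $d$-dimensional grid, for $d\ge2$, has $\Lambda(G)=\Theta(m^{2-2/d})$. Theorem \ref{thm:worst} then settles the worst network for every capacity. The factor $\sqrt C$ saved in \cite{ms} can be saved on all networks, but no power of $m$ can be saved in general. The lower bounds hold for policies with unlimited computation.

The upper bound starts from minimax duality, as in \cite{aabr}, and uses the dyadic martingale decomposition of Peligrad and Utev \cite{pu}. Its new ingredient is a two-parameter decomposition of the reward (Lemma \ref{lem:decomp}). This combines small separators \cite{lr,fhl} with the removal of lightly used links, the latter in the spirit of Baker \cite{baker}. The lower bounds use batches of requests, as in \cite{geulen,at}. The new step there is to make the requests test a code with nested local checks. We borrow the nesting from the relaxed locally correctable codes of Kumar and Mon \cite{km} and of Cohen and Yankovitz \cite{cy}.

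\section{System Model}
A \emph{network} is a graph $G=([m],E)$ with $m\ge2$. Each vertex is a cache that holds $C$ of the $N>C$ files. A configuration $y$ has $y_{v,i}=1$ if cache $v$ holds file $i$, and $y_{v,i}=0$ otherwise. There is one user for each vertex and one for each edge, and $\users$ denotes the set of users. A vertex user reaches its own cache, and an edge user reaches both endpoints.

In slot $t$ the policy chooses a configuration $y_t$. Then one user requests one file, as in \cite{paschos}. The request sequence is chosen by an oblivious adversary. We put $x_t(y)=1$ if, in configuration $y$, a cache of the requesting user holds the file. Otherwise $x_t(y)=0$.

\paragraph{Reward/Cost structure} A hit earns one unit and a fetch costs $D\ge1$. Moving from $y$ to $y'$ therefore costs $\rho(y,y')=\frac D2\|y-y'\|_1$. The first configuration is free. The switching regret is
\begin{equation*}
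R_T=\max_y\sum_{t=1}^Tx_t(y)-\sum_{t=1}^Tx_t(y_t)+\sum_{t=2}^T\rho(y_{t-1},y_t).
\end{equation*}
Let $R_T^*(G)$ be the least worst-case expected regret of a randomized policy that knows $T$.

The symbols $\tO,\tOm,\tilde\Theta$ hide fixed powers of $\ln(mND)$, and never depend on $T$. We write $T_0=(mCD\log_2N)^{c_0}$, where $c_0$ is a sufficiently large absolute constant.

\section{Performance Analysis}
We begin with the worst network, for which an explicit policy suffices.

\subsection{The Nested \textsf{FTPL} Caching Policy}
Arrange the files as the leaves of a binary tree of depth $\lceil\log_2N\rceil$, and identify each node with its set $Q$ of files. A vector $\ell\in\{0,\dots,C\}^m$ is \emph{feasible} for $Q$ if $\ell_v\le|Q|$ for all $v$. The policy $\pi(Q,\ell)$ of Algorithm \ref{alg} keeps $\ell_v$ files of $Q$ in cache $v$. The network runs $\pi([N],C\bm1)$ and simulates all the other policies, with independent perturbations. Nesting learners along a tree is a familiar device \cite{cfr}. Here each learning rate is inversely proportional to the storage that the learner controls.

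\begin{algorithm}[t]
\caption{The nested \textsf{FTPL} policy $\pi(Q,\ell)$}\label{alg}
\begin{algorithmic}[1]
\STATE If $|Q|=1$ or $\ell=0$, keep the only possible placement forever. Otherwise let $Q_1,Q_2$ be the children of $Q$.
\STATE Set $\eta_\ell=\eta/(D\|\ell\|_1)$.
\STATE For each split $a=(\ell_1,\ell_2)$ of $\ell$ into feasible vectors, set $H_a=0$ and draw a standard Gumbel variable $\gamma_a$.
\FOR{$t=1$ to $T$}
\STATE Follow $\pi(Q_1,\ell_1)$ and $\pi(Q_2,\ell_2)$ for the split that maximizes $\eta_\ell H_a+\gamma_a$.
\STATE Add to each $H_a$ the probability that the two policies of split $a$ score a hit on the request of slot $t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of the Nested Policy with Switching Cost}
\begin{framed}
\begin{thm}\label{thm:worst}
(a) With $\eta=m\sqrt{DC\ln(C+1)/T}$, for every network and every $T$, the nested policy satisfies
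\[\E R_T\le3\lceil\log_2N\rceil\,m\sqrt{DCT\ln(C+1)}.\]
(b) If $G$ is complete, $N\ge2C$ and $T\ge T_0$, then $R_T^*(G)=\tOm(m\sqrt{DCT})$.
\end{thm}
\end{framed}
\begin{IEEEproof}
We prove (a) here and (b) in Appendix \ref{app:lower}. Fix the requests, so that the scores $H_a$ are deterministic. Put $w_a=e^{\eta_\ell H_a}$ and write $\gamma_a=-\ln\zeta_a$, with $\zeta_a$ exponential. The leader minimizes $\zeta_a/w_a$, so it has the exponential-weights distribution.

Let $T_Q$ count the requests for files in $Q$. There are at most $(C+1)^m$ splits, and $\eta_\ell\le\eta$. By the standard bound \cite[Theorem 2.2]{cbl}, the expected hits of $\pi(Q,\ell)$ fall short of those of any fixed split by at most
\[D\|\ell\|_1\,m\ln(C+1)/\eta+\eta T_Q/8.\]
Apply this down the tree, along the splits of the best configuration. At each depth, the norms $\|\ell\|_1$ sum to at most $mC$ and the $T_Q$ sum to at most $T$. Each depth therefore loses at most $Dm^2C\ln(C+1)/\eta+\eta T/8$ hits.

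Next, a request changes $w$ to some $w'$ with $w\le w'\le e^{\eta_\ell}w$. Split $a$ leads both before and after the request if $\zeta_a/w_a<\zeta_b/w'_b$ for all $b\ne a$. This has probability at least $w_a/\sum_bw'_b$. Summing over $a$, the leader changes with probability at most $1-e^{-\eta_\ell}\le\eta_\ell$. If it changes, $\pi(Q,\ell)$ pays at most $D\|\ell\|_1$. If not, it pays only for the child that contains the requested file. By induction, the expected fetch cost per slot is at most $\eta\lceil\log_2N\rceil$. Adding the two bounds proves (a).
\end{IEEEproof}

\textbf{Discussion:} Part (a) uses only that the reward is additive over files. It therefore also holds when users reach arbitrarily many caches. It ignores the topology, to which we now turn.

\section{Analysis of an Arbitrary Network}
Let $U$ be a set of caches for which $G[U]$ is connected. A \emph{routing} of $U$ assigns to every ordered pair $(u,u')\in U^2$ a random simple path from $u$ to $u'$ inside $G[U]$. A \emph{random route} is the path of a uniformly random pair. Let $q_v$ be the probability that a random route contains $v$, endpoints included. Then $\|q\|_\infty$ is the congestion of the routing, and $\|q\|_1$ is the mean number of caches on a route. Define
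\begin{equation*}
\chi(U)=\min_{\text{routings}}\|q\|_\infty\|q\|_1,\qquad
\Lambda(G)=\max_{\mathcal P}\sum_{U\in\mathcal P}\frac{|U|}{\chi(U)},
\end{equation*}
where $\mathcal P$ ranges over the partitions of $[m]$ into connected sets. We have $1/|U|\le\chi(U)\le|U|$, and hence $m\le\Lambda(G)\le m^2$.

\begin{framed}
\begin{proposition}\label{prop:upper}
For every network and every $T\ge T_0$,
\[R_T^*(G)=\tO\big(C\sqrt{D\Lambda(G)T}\big).\]
\end{proposition}
\end{framed}
\paragraph{Proof outline} By duality, the requests may be taken to follow a known law. The regret is then bounded by martingales formed from forecasts of the traffic in dyadic windows. For most windows, no move away from the benchmark configuration gains more forecast reward than twice its fetch cost. At such configurations, the forecast is a sum of terms that each depend on few caches. Each term is bounded both by a fetch cost and by the traffic on a few light links. A flow-cut theorem bounds their total contribution through $\Lambda(G)$. The full proof is in Appendix \ref{app:upper}.

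\begin{framed}
\begin{proposition}\label{prop:lower}
Let $C\ge c_0\ln^4m$, $N\ge m+C$ and $T\ge T_0$. For every network,
\[R_T^*(G)=\tOm\big(\sqrt{D\Lambda(G)T/C}\big).\]
\end{proposition}
\end{framed}
\paragraph{Proof outline} Ignore logarithms and factors of $C$. Suppose that $U$ has a routing with congestion $1/k$ and mean length $L$. We store $k$ bits in $U$, copy each bit to $|U|/k$ caches, and join the bits to checks along routes. A batch of requests rewards a random value of one bit and tests the checks that protect it. To change that bit, a policy must either fail the test or fetch $|U|$ files. The reward at stake can therefore be $D|U|$, and the batch takes $D|U|L$ slots. Cycling through the bits forces regret $\sqrt{DT|U|k/L}$. The full proof is in Appendix \ref{app:lower}.

Together, the two propositions give the main result.
\begin{framed}
\begin{thm}\label{thm:main}
Let $C\ge c_0\ln^4m$, $N\ge m+C$ and $T\ge T_0$. For every network $G$,
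\[\tOm(C^{-1/2})\le\frac{R_T^*(G)}{\sqrt{D\Lambda(G)T}}\le\tO(C).\]
In particular, if $C$ is polylogarithmic, then
\[R_T^*(G)=\tilde\Theta\big(\sqrt{D\Lambda(G)T}\big).\]
\end{thm}
\end{framed}
\textbf{Discussion:} The theorem also covers large set-associative caches. Suppose that every site has $s$ banks of $C$ slots, and that each bank serves its own part of the catalog. This system is the disjoint union of $s$ copies of $G$, whose parameter is $s\Lambda(G)$. For polylogarithmic associativity $C$, the regret is thus proportional to the square root of the total capacity $sC$, as in \cite{ms}, however large $s$ is.

\section{Examples}
\begin{framed}
\begin{proposition}\label{prop:ex}
\begin{enumerate}
\item If $G$ is planar, then $\Lambda(G)\le15m$.
\item If $G$ has treewidth $w$, then $\Lambda(G)\le2(w+1)m$.
\item For fixed $d\ge2$, the $d$-dimensional grid with equal sides has $\Lambda(G)=\Theta(m^{2-2/d})$.
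\item The hypercube has $\Lambda(G)\ge m^2/(1+\log_2m)^2$.
\end{enumerate}
\end{proposition}
\end{framed}
\begin{IEEEproof}
1) We use the crossing argument for flows \cite{blr}. Draw five independent uniform vertices of $U$ and route the ten pairs independently. This maps $K_5$ continuously into the plane, so the images of two disjoint edges meet \cite{tutte}. There are $15$ pairs of disjoint edges. Hence two independent random routes share a vertex with probability at least $1/15$. That probability is at most $\sum_vq_v^2\le\|q\|_\infty\|q\|_1$.

2) Removing some $w+1$ or fewer vertices leaves $G[U]$ with components of size at most $|U|/2$. A random route meets these vertices with probability at least $1/2$. Also $\|q\|_1\ge1$.

3) For every $U$, counting lattice points gives $\|q\|_1=\Omega(|U|^{1/d})$. Since $\|q\|_\infty\ge\|q\|_1/|U|$, we get $|U|/\chi(U)=O(|U|^{2-2/d})$. This gives the upper bound. For the lower bound, route the whole grid one coordinate at a time. Then $\|q\|_1\le dm^{1/d}$ and $\|q\|_\infty\le dm^{1/d-1}$.

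4) Route along uniformly random shortest paths. Then $q$ is constant, and $\|q\|_1\le1+\log_2m$.
\end{IEEEproof}
In the polylogarithmic regime of Theorem \ref{thm:main}, the regret is therefore $\tilde\Theta(\sqrt{DmT})$ on every planar network. It is $\tilde\Theta(m^{1-1/d}\sqrt{DT})$ on the $d$-dimensional grid and $\tilde\Theta(m\sqrt{DT})$ on the hypercube.

\section{Conclusion and Future Research}
We have shown that one routing parameter governs how the switching regret depends on the topology of a caching network. Three questions remain open. First, the two sides of Theorem \ref{thm:main} differ by a factor $C^{3/2}$, so for large fully associative caches only the worst network is settled. Second, Proposition \ref{prop:upper} is not constructive and needs a polynomially long horizon. An explicit policy with this guarantee would be valuable even for the planar grid. Third, Theorem \ref{thm:main} treats one request per slot, from users who reach at most two caches. Simultaneous requests or users of high degree may lead to a different parameter.

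\section{Appendix}
\paragraph*{Notation} Write $\Lambda=\Lambda(G)$. A \emph{profile} $f$ is a formal nonnegative combination of requests, and its \emph{mass} is the sum of the coefficients. We also view $f$ as a function of the configuration. Its \emph{excess} at $y$ is
\[\ex_f(y)=\max_{y'}\{f(y')-f(y)-2\rho(y,y')\},\]
which lies between $0$ and the mass of $f$. A user \emph{touches} a set of caches if it reaches one of them.

\subsection{Proof of Proposition \ref{prop:upper}}\label{app:upper}
\subsubsection{Cutting the network}
We use the flow-cut theorem for vertex capacities. Edge capacities are included by subdividing the edges. Counting the pairs $(u,u)$ affects only the constant.
\begin{framed}
\begin{thm}[\cite{lr,fhl}]\label{thm:flow}
Give nonnegative capacities to the vertices and edges of $G[U]$, where $|U|\ge2$. Let $\phi_U$ be the largest $\phi$ for which some routing, scaled to total flow $\phi$, respects all capacities. Put $\phi_U=0$ if $G[U]$ is disconnected. Then $U$ has a partition $(A,S,B)$ with $|A|\le|B|$ and $A\cup S\neq\emptyset$, such that $S$ and the edges between $A$ and $B$ have total capacity
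\[O\big(\phi_U\ln|U|\cdot|A\cup S|/|U|\big).\]
\end{thm}
\end{framed}

\begin{framed}
\begin{lem}\label{lem:cut}
Let $p$ be a probability vector on $\users$, and let $\alpha,L\ge1$. One can delete $O(\Lambda\ln^2m/\alpha)$ vertices, and edges of total $p$-mass $O(\ln^2m/L)$, so that every remaining component has at most $\alpha L$ vertices.
\end{lem}
\end{framed}
\begin{IEEEproof}
Give each vertex capacity $1$ and each edge $e$ capacity $Mp_e$, where $M=\Lambda L/\alpha$. It suffices to delete total capacity $O(\Lambda\ln^2m/\alpha)$.

We work in rounds, starting with the single piece $[m]$. A round treats each piece $Q$ with $|Q|>\alpha L$ as follows. Start with $U=Q$. While $|U|>|Q|/2$, apply Theorem \ref{thm:flow}, delete $S$ and the edges between $A$ and $B$, make $A$ a new piece, and replace $U$ by $B$. The last $U$ is also a new piece. All new pieces have size at most $|Q|/2$, so there are $O(\ln m)$ rounds.

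The successive sets $A\cup S$ are disjoint. The capacity deleted in $Q$ is therefore $O(\phi_U\ln m)$, where $U$ now denotes the set with the largest $\phi_U$ among those cut. Suppose that $\phi_U>0$, and let $p(U)$ be the mass of the edges inside $U$. The routing that attains $\phi_U$ satisfies
\[\|q\|_\infty\le1/\phi_U,\qquad\|q\|_1-1\le Mp(U)/\phi_U.\]
Since $|U|\ge2$, we have $\|q\|_1\ge3/2$. Hence $\chi(U)\le3Mp(U)/\phi_U^2$. As $|U|>\alpha L/2$, this gives
\[\phi_U^2\le\frac{6\Lambda}{\alpha^2}\,p(U)\,\frac{|U|}{\chi(U)}.\]
The sets $U$ of different pieces are disjoint and connected. By Cauchy--Schwarz and the definition of $\Lambda$, their values $\phi_U$ sum to at most $\sqrt6\,\Lambda/\alpha$ in each round.
\end{IEEEproof}

\subsubsection{Decomposing a profile}
\begin{framed}
\begin{lem}\label{lem:decomp}
Let $p$ be a probability vector on $\users$. There is a family of labelled sets $Q\subseteq[m]$, each with a set $P_Q\subseteq[m]$ and a nonnegative linear functional $s_Q$ of the users' masses, such that
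\begin{equation}\label{eq:budget}
\sum_Q\sqrt{|Q|\,|P_Q|\,s_Q(p)}=\tO(\sqrt\Lambda).
\end{equation}
Moreover, every profile $f$ can be written as
\[f=\max_yf(y)+\sum_Qg_Q+r.\]
The function $g_Q$ depends only on the contents of $P_Q$, and it vanishes if $P_Q=\emptyset$. For some $B=O(\ln^2m)$, pointwise,
\[g_Q^2\le4DC|Q|\,s_Q(f),\qquad|r|\le B\,\ex_f.\]
\end{lem}
\end{framed}
\begin{IEEEproof}
\emph{Cells.} Let $n=\lceil\log_2m\rceil$. For $1\le k\le n$ and $1\le j<n$, apply Lemma \ref{lem:cut} with $\alpha=2^{n-k}$ and $L=2^j$. Let $S_k$ consist of the vertices deleted at pairs whose first index is at most $k$, and put $S_{n+1}=[m]$. For $j\ge1$, obtain $\users_j$ from $\users$ by removing the edges deleted at pairs whose second index is at least $j$. Put $\users_0=\emptyset$. Then
\[\emptyset=S_0\subseteq\dots\subseteq S_{n+1}=[m],\qquad\users_0\subseteq\dots\subseteq\users_n=\users.\]
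For $0\le k,j\le n$, using $m\le\Lambda$ when $k=n$,
\begin{equation}\label{eq:sizes}
|S_{k+1}|=\tO(\Lambda2^{k-n}),\qquad p(\users\setminus\users_j)=\tO(2^{-j}).
\end{equation}

A \emph{cell of level $(k,j)$} is a component of the graph on $[m]\setminus S_k$ formed by the edges in $\users_j$. It has at most $2^{n-k+j}$ vertices. This is trivial if $k=0$ or $j\in\{0,n\}$, and otherwise it follows from Lemma \ref{lem:cut}. For $j\ge1$, a cell is partitioned by cells of level $(k,j-1)$, which we call its \emph{children}.

For a cell $Q$ of level $(k,j)$, let $P_Q$ consist of the vertices of $S_{k+1}$ that lie in $Q$ or are joined to $Q$ by an edge in $\users_j$. Let $\sigma_Q$ be the mass of the users outside $\users_j$ that touch $Q$. Our family consists of the cells with $j\ge1$, and $s_Q$ is the sum of $\sigma_{Q'}$ over the children $Q'$ of $Q$. Note that $s_Q\ge\sigma_Q$ and $P_{Q'}\subseteq P_Q$.

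\emph{Proof of \eqref{eq:budget}.} Fix a level $(k,j)$ with $j\ge1$. Each user touches at most two cells of a level, so $\sum_Qs_Q(p)=\tO(2^{-j})$. Now let $u\in S_{l+1}\setminus S_l$ with $l\le k$. The cells $Q$ with $u\in P_Q$ are disjoint, and they all lie in the cell of level $(l,j)$ that contains $u$. By \eqref{eq:sizes},
\[\sum_Q|Q|\,|P_Q|\le\sum_{l\le k}|S_{l+1}|\,2^{n-l+j}=\tO(\Lambda2^j).\]
Apply Cauchy--Schwarz and sum over the levels.

\emph{The terms.} Let $f_j$ be the part of $f$ that comes from users in $\users_j$. For $A\subseteq[m]$, let $M_Af_j(y)$ be the maximum of $f_j$ over the configurations that agree with $y$ outside $A$. For a cell of level $(k,j)$, define
\[a_Q=M_Qf_j-M_{Q\setminus S_{k+1}}f_j\ge0,\quad b_Q=\min\{a_Q,2DC|Q|\}.\]
Requests that do not touch $Q$ cancel in $a_Q$, so $a_Q$ depends only on the contents of $P_Q$. It vanishes if $P_Q=\emptyset$ or $j=0$.

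No user in $\users_j$ touches two cells of level $(k,j)$. The gain $M_Af_j-f_j$ is therefore additive over subsets $A$ of distinct cells. In particular, the $a_Q$ of level $(k,n)$ sum to $M_{[m]\setminus S_k}f-M_{[m]\setminus S_{k+1}}f$. Telescoping over $k$ gives
\begin{equation}\label{eq:tele}
f=\max_yf(y)-\sum_{k=0}^n\ \sum_{Q\text{ of level }(k,n)}a_Q.
\end{equation}

From now on, $\sigma_Q$ and $s_Q$ are evaluated at $f$. Put $\epsilon_Q=(a_Q-2DC|Q|-\sigma_Q)_+$. Then
\begin{equation}\label{eq:eps}
0\le a_Q-b_Q\le\sigma_Q+\epsilon_Q,\qquad\sum_{Q\text{ of level }(k,j)}\epsilon_Q\le\ex_f.
\end{equation}
The first claim is immediate. For the second, start at $y$ and maximize $f_j$ on all cells with $\epsilon_Q(y)>0$. Summing over these cells, $f_j$ rises by at least $\sum a_Q$, the remainder $f-f_j$ falls by at most $\sum\sigma_Q$, and $2\rho$ is at most $\sum2DC|Q|$.

Let $Q$ have level $(k,j)$ with $j\ge1$, and let $Q'$ range over its children. By additivity,
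\[\sum_{Q'}a_{Q'}=M_Qf_{j-1}-M_{Q\setminus S_{k+1}}f_{j-1}.\]
The requests in $f_j-f_{j-1}$ that touch $Q$ have mass at most $s_Q$. They raise each of the two maxima by an amount in $[0,s_Q]$, so $|a_Q-\sum a_{Q'}|\le s_Q$. By \eqref{eq:eps}, the function $h_Q=\sum b_{Q'}-b_Q$ satisfies
\[|h_Q|\le2s_Q+\epsilon_Q+\sum_{Q'}\epsilon_{Q'},\qquad|h_Q|\le2DC|Q|.\]

Let $g_Q$ be $h_Q$ truncated to $[-2s_Q,2s_Q]$. It depends only on the contents of $P_Q$, and $g_Q^2\le2s_Q\cdot2DC|Q|$. For fixed $k$, the $h_Q$ telescope over $j$ to minus the sum of the $b_Q$ of level $(k,n)$. At that level $\sigma_Q=0$, so replacing $a_Q$ by $b_Q$ in \eqref{eq:tele} causes an error of at most $\ex_f$ for each $k$. Truncation causes an error of at most $2\,\ex_f$ per level. Hence $B=(n+1)(2n+1)$ works.
\end{IEEEproof}

\subsubsection{Decomposing time}
For martingale differences $\xi_i$ in $\mathbb R^M$,
\begin{equation}\label{eq:mart}
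\E\Big\|\sum_i\xi_i\Big\|_\infty=O\Big(\sqrt{\ln(2M)\textstyle\sum_i\E\|\xi_i\|_\infty^2}\Big).
\end{equation}
This follows from $\E\|\sum\xi_i\|_\nu^2\le(\nu-1)\sum\E\|\xi_i\|_\nu^2$ with $\nu=2+\ln M$; see \cite{pinelis}. There are at most $e^H$ configurations, where $H=mC\ln N$. Below, ``poly'' denotes a polynomial in $mCD\log_2N$.

The game is finite. By the minimax theorem, it suffices to bound the least expected regret $R$ under a known law of the requests. We may assume that $R\ge0$. Let $Y$ be the best configuration in hindsight, and let $p$ record each user's expected share of the requests.

Let $\tau^*$ be the least power of two that is at least $(DCm)^2$. Append slots with zero reward until $\tau^*$ divides the horizon. Since $T\ge T_0$, this at most doubles it.

Write $\E_s$ for expectation given the first $s$ requests. \emph{A conditional expectation of a function is taken at each fixed $y$, before $Y$ is substituted.} Let $Z_s(y)$ be the optimal expected net reward after slot $s$, given the first $s$ requests and the current configuration $y$. Then $|Z_s(y)-Z_s(y')|\le\rho(y,y')$, and the best policy earns $\max_yZ_0(y)$.

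For a window $I=(s,u]$, put
\begin{gather*}
X_I=\sum_{t\in I}x_t,\qquad F_I=\E_sX_I,\\
A_I=Z_s-\E_sZ_u-F_I.
\end{gather*}
The forecast $F_I$ is a profile of mass at most $|I|$. A policy may stay at $y$ throughout $I$, so $A_I\ge0$. The function $F_I+A_I$ is $2$-Lipschitz for $\rho$. Consequently,
\begin{equation}\label{eq:exA}
\ex_{F_I}\le\min\{|I|,A_I\}.
\end{equation}

Partition the horizon into windows of dyadic length $\tau\le\tau^*$, and put $\Gamma_\tau=\sum_I\E A_I(Y)\ge0$. Telescoping $X_I+Z_u-Z_s$ gives
\begin{equation}\label{eq:basic}
\begin{split}
R+\Gamma_\tau\le{}&\E\sum_I(X_I-F_I)(Y)\\
&+\E\sum_I(Z_u-\E_sZ_u)(Y).
\end{split}
\end{equation}
By \eqref{eq:mart}, the first sum contributes $O(\sqrt{H\tau T})$. From each term of the second sum, subtract its value at one fixed configuration, which has mean zero. The terms are then bounded by $2DCm$, so they contribute $O(DCm\sqrt{HT/\tau})$. Hence
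\begin{equation}\label{eq:gamma}
\Gamma_\tau\le\mathrm{poly}\cdot\sqrt T\quad\text{for all dyadic }\tau\le\tau^*.
\end{equation}

Now take $\tau=\tau^*$ in \eqref{eq:basic}. The second sum contributes $O(\sqrt{HT})$, and we estimate the first more carefully. If a dyadic window $J=(s,u]$ has halves $J_1,J_2$, then $F_{J_1}+F_{J_2}-F_J=F_{J_2}-\E_sF_{J_2}$. Therefore
\begin{equation}\label{eq:dyadic}
\begin{split}
\sum_{|I|=\tau^*}(X_I-F_I)={}&\sum_t(x_t-\E_{t-1}x_t)\\
&+\sum_{2\le|J|\le\tau^*}(F_{J_2}-\E_sF_{J_2}).
\end{split}
\end{equation}
The sum over $t$ contributes $O(\sqrt{HT})$.

Fix one of the $\log_2\tau^*$ lengths $\tau=|J|$. Apply Lemma \ref{lem:decomp} to each $F_{J_2}$, and call the resulting terms $g_{J,Q}$ and $r_J$. Center each term by subtracting its conditional expectation at the start of $J$. As $J$ advances, the centered terms are martingale differences. We bound the three kinds of terms in turn.

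The term $\max_yF_{J_2}(y)$ does not depend on the configuration, so it contributes zero after centering.

By linearity, $\sum_J\E s_Q(F_{J_2})\le Ts_Q(p)$. The caches in $P_Q$ have at most $N^{C|P_Q|}$ possible contents. By \eqref{eq:mart} and \eqref{eq:budget}, the terms $g_{J,Q}$ contribute
\[O\Big(\sum_Q\sqrt{C|P_Q|\ln N\cdot DC|Q|\,Ts_Q(p)}\Big)=\tO(C\sqrt{D\Lambda T}).\]

For the residuals, \eqref{eq:exA} and the identity $A_J=A_{J_1}+\E_sA_{J_2}$ give $|r_J|\le B\tau$ and $\E_sr_J^2\le B^2\tau A_J$. Take $\beta=T^{-1/4}/(2B\tau)$, and use $e^x\le1+x+x^2$ for $|x|\le1$. For each fixed $y$ we obtain
\[\E\exp\sum_J\big[\beta(r_J-\E_sr_J)(y)-\beta^2B^2\tau A_J(y)\big]\le1.\]
Summing over $y$ and applying Jensen's inequality yields
\[\E\sum_J(r_J-\E_sr_J)(Y)\le\frac H\beta+\beta B^2\tau\Gamma_\tau\le\mathrm{poly}\cdot T^{1/4},\]
where the last step uses \eqref{eq:gamma}.

Sum over the lengths in \eqref{eq:dyadic}. Since $\Lambda\ge m$ and $D\ge1$,
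\[R\le\tO(C\sqrt{D\Lambda T})+\mathrm{poly}\cdot T^{1/4}.\]
The last term is at most $\sqrt T$ when $T\ge T_0$. \hfill$\blacksquare$

\subsection{Proofs of Theorem \ref{thm:worst}(b) and Proposition \ref{prop:lower}}\label{app:lower}
\subsubsection{Tests}
A \emph{test} with $r$ bits, amplitude $\theta$ and integer length $\tau$ consists of profiles $f^b$ of mass at most $\tau$ and constants $c^b$, for $b\in\{0,1\}^r$. We require that, for every $y$,
\begin{equation}\label{eq:test}
2^{-r}\sum_b\max_{y'}\{f^b(y')-c^b-\rho(y,y')\}\le r\theta/2.
\end{equation}
A configuration $y$ \emph{answers} $a\in\{0,1\}^r$ if $f^b(y)-c^b=\theta\,|\{l:a_l=b_l\}|$ for all $b$.
\begin{framed}
\begin{lem}\label{lem:test}
Consider tests with parameters $(r_i,\theta_i,\tau_i)$, and suppose that every combination of answers to them is given by some configuration. If the integers $n_i\ge0$ satisfy $\sum_in_i\tau_i\le T$, then
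\[R_T^*(G)\ge\tfrac14\sum_ir_i\theta_i\sqrt{n_i}.\]
\end{lem}
\end{framed}
\begin{IEEEproof}
A uniformly random file requested at one cache has the same expected reward in every configuration. We use such requests to fill unused slots and to raise each profile's mass to its test's length.

Run test $i$ in $n_i$ batches of $\tau_i$ slots. In each batch, draw a fresh uniform $b$, and then draw independent requests with mean $f^b/\tau_i$. Let $y$ be the policy's configuration in the first slot of the batch. It is independent of $b$. By the triangle inequality, on every trajectory the sum of $f^b(y_t)/\tau_i$ over the batch, minus the fetch costs, is at most $\max_{y'}\{f^b(y')-\rho(y,y')\}$. By \eqref{eq:test}, the policy's expected net reward in the batch is at most $\E c^b+r_i\theta_i/2$.

Now take a configuration that answers every bit of every test with the majority of its draws. A sum of $n$ independent signs has mean absolute value at least $\sqrt{n/3}$. This configuration therefore gains at least $r_i\theta_i\sqrt{n_i/3}/2$ more on test $i$, in expectation.
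\end{IEEEproof}

\subsubsection{Nested checks}
Let $h$ be the least power of two above a sufficiently large constant times $\ln m$, and put $w=h^3$. Let $\kappa\le m$ be a power of two. A \emph{block} is a dyadic subinterval of $[\kappa]$ of size at least $w$. There may be no blocks. A \emph{check} is a labelled subset of $[\kappa]$.
\begin{framed}
\begin{lem}\label{lem:code}
Each block $I$ can be given a family $\mathcal H_I$ of $|I|/h^2$ checks contained in $I$, with the following properties.

(a) There are at most $\kappa/h$ checks. Each has size at most $w$, and each index lies in at most $w$ of them.

(b) Let $z,z'\in\{0,1\}^\kappa$ have $z_i\ne z_i'$ and $\|z-z'\|_1\le\kappa/w$. Then, for some block $I\ni i$, the vectors $z$ and $z'$ have different parities on at least $1/8$ of the checks in $\mathcal H_I$.

(c) Given any functions $\lambda_e:\{0,1\}^\kappa\to\{0,\dots,w\}$, one per check, there are targets $t_e$ such that
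\[\mathcal Z=\{z:\lambda_e(z)=t_e\text{ for all }e\}\]
takes every pattern on some set $\mathcal J$ of more than $\kappa/10$ indices.
\end{lem}
\end{framed}
\begin{IEEEproof}
Put each index of $I$ into each check of $\mathcal H_I$ independently, with probability $w/(2|I|)$. There are at most $h$ block sizes, so Chernoff bounds give (a) with probability at least $3/4$.

A fixed subset of $I$ of size between $|I|/(2w)$ and $|I|/w$ meets a check oddly with probability at least $(1-e^{-1/2})/2$. By Hoeffding's inequality, it meets fewer than $1/8$ of the checks oddly with probability at most $e^{-|I|/(100h^2)}$. There are at most $(ew)^{|I|/w}$ such subsets. So some subset of $I$ fails with probability at most $e^{-|I|/(200h^2)}\le e^{-h/200}$. There are at most $2m$ blocks, so we can fix checks that satisfy (a) and for which no subset fails.

In (b) we have $\kappa\ge w$. Take the smallest block $I\ni i$ on which $z$ and $z'$ differ in at most $|I|/w$ places. They differ there in at least $|I|/(2w)$ places, by minimality if $|I|>w$ and because $z_i\ne z_i'$ if $|I|=w$. This proves (b).

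For (c), there are at most $(w+1)^{\kappa/h}\le2^{\kappa/2}$ target vectors, so one of them has $|\mathcal Z|\ge2^{\kappa/2}$. Since $\sum_{j\le\kappa/10}\binom\kappa j<2^{\kappa/2}$, the Sauer--Shelah lemma provides $\mathcal J$.
\end{IEEEproof}

In each construction below, certain configurations are called \emph{honest}. A function $\psi$ is \emph{realized with mass $a$} if there are a profile $f$ of mass at most $a$ and a constant $c$ such that $f-c\le\psi$, with equality at all honest configurations. This property is preserved by nonnegative combinations, and the masses combine in the same way.

\subsubsection{Proof of Theorem \ref{thm:worst}(b)}
Let $\kappa$ be the largest power of two that is at most $m$. Apply Lemma \ref{lem:code} with $\lambda_e(z)=\sum_{j\in e}z_j$. Designate $C$ \emph{signal} files and $C$ \emph{fillers}. Let $z^l\in\{0,1\}^\kappa$ record which of the first $\kappa$ caches hold signal file $l$. A configuration is honest if every $z^l$ lies in $\mathcal Z$ and all remaining space holds fillers.

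For $i\in\mathcal J$, put $\theta=D\kappa/(2w)$ and
\begin{align*}
\Pi_i(z)&=\sum_{I\ni i}\frac{16}{|\mathcal H_I|}\sum_{e\in\mathcal H_I}(\lambda_e(z)-t_e)^2,\\
\psi^b(y)&=\theta\sum_{l=1}^C\big[\ind{z^l_i=b_l}-\Pi_i(z^l)\big].
\end{align*}
Expand the squares, and substitute
\begin{align*}
-z_jz_{j'}&=\max(z_j,z_{j'})-z_j-z_{j'},\\
\ind{z_i=b_l}&=2b_lz_i-z_i+1-b_l.
\end{align*}
Each positive term is a request of a vertex user or an edge user. The negative linear terms have coefficients that do not depend on $l$. The function $-\sum_lz_j^l$ is realized with mass $C$, by requesting every filler at cache $j$. Hence $\psi^b$ is realized with mass $\tO(C\theta)$.

We verify \eqref{eq:test}. We have $\rho(y,y')\ge\frac D2\sum_l\|z^l-z'^l\|_1$, so it suffices to treat each $l$ separately. That is, for all $z,z^{(0)},z^{(1)}\in\{0,1\}^\kappa$ we must show
\[\sum_{a=0}^1\Big[\theta\big(\ind{z_i^{(a)}=a}-\Pi_i(z^{(a)})\big)-\tfrac D2\|z-z^{(a)}\|_1\Big]\le\theta.\]
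Each summand is at most $\theta$, so we may assume that both are positive. Then $z_i^{(a)}=a$. Also, in each block containing $i$, each $z^{(a)}$ misses the targets of fewer than $1/16$ of the checks. By Lemma \ref{lem:code}(b), $\|z^{(0)}-z^{(1)}\|_1>\kappa/w$. The two movement terms thus total at least $\theta$, as required.

We now have more than $\kappa/10$ tests with $C$ bits, amplitude $\theta$ and a common length $\tau=\tO(C\theta)$. Honest configurations give all combinations of answers. Run each test $\lfloor T/(\kappa\tau)\rfloor\ge1$ times. Lemma \ref{lem:test} gives regret $\tOm(\sqrt{\kappa C\theta T})=\tOm(m\sqrt{DCT})$. \hfill$\blacksquare$

\subsubsection{Embedding the checks in a network}
Fix a connected set $U$ with $n=|U|$, and a routing that attains $\chi(U)$. Write $\|q\|_\infty=1/k$ and $\|q\|_1=L$, so that $1\le k\le n$. Let $\kappa$ be the largest power of two that is at most $\max\{1,k/200\}$. Take the checks of Lemma \ref{lem:code}.
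\begin{framed}
\begin{lem}\label{lem:embed}
There are distinct caches $v_e\in U$, one per check, and rooted trees $\mathcal T_1,\dots,\mathcal T_\kappa$ in $G[U]$ such that:
\begin{enumerate}
\item each tree has depth at most $200L$;
\item $\mathcal T_j$ contains a set $B_j$ of $s$ caches, where $\kappa s\ge n/400$;
\item $v_e\in\mathcal T_j$ if and only if $j\in e$;
\item each cache lies in $O(w\ln m)$ trees.
\end{enumerate}
\end{lem}
\end{framed}
\begin{IEEEproof}
If $k<200$, then $\kappa=1$ and there are no checks. By Markov's inequality, some vertex has at least half of $U$ within distance $2L$, and its truncated breadth-first tree suffices. So assume that $k\ge200$.

We use the following Chernoff bound three times. If variables in $[0,1]$ have successive conditional means whose sum is at most $\mu$, then their sum is $O(\mu+\ln m)$ except with probability $m^{-3}$. Let $q_v(u)$ be the probability that the route from $u$ to a uniform endpoint contains $v$. Its average over $u$ is $q_v\le1/k$. Call a route \emph{long} if it has more than $100L$ vertices.

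\emph{Locations of the checks.} Draw independent uniform vertices $u_1,\dots,u_{2\kappa}$, and let $W$ be their set. A route from $u$ is \emph{clear} if it is not long and avoids $W\setminus\{u\}$. Call $u$ \emph{good} if its route to a uniform endpoint is clear with probability at least $3/4$.

The route from $u_a$ is long or contains some $u_b$ with $b\ne a$ with probability at most $0.01+2\kappa/k\le0.02$. Apply Markov's inequality twice. With probability at least $0.84$ over the draws, at least $\kappa$ indices $a$ have conditional failure probability at most $1/4$. The corresponding vertices are distinct and good. Fix such a draw for which also
\[\textstyle\sum_aq_v(u_a)=O(\ln m)\quad\text{for all }v,\]
and choose the $v_e$ among these vertices.

\emph{Mark} the good vertices outside $W$. For this fixed $W$, a random route fails to be clear with probability at most $0.02$. Hence at most $0.08n+2\kappa\le0.09n$ vertices are unmarked.

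\emph{The sets $B_j$.} Let $s=\lceil n/k\rceil$. In rounds $j=1,\dots,\kappa$ we choose one subtree each, with a distinguished vertex called its \emph{top}. Let $W_j$ consist of $W$ and the earlier tops, so that $|W_j|\le3\kappa$. With probability at least $3/4$, a random route is not long, avoids $W_j$, and ends at a marked vertex. Therefore $G[U]-W_j$ has a breadth-first tree of depth at most $100L$ with at least $3n/4$ marked vertices.

Cut this tree into pieces as follows. Take a lowest vertex that has at least $s$ marked proper descendants. Each child's subtree has at most $s$ marked vertices, so we can detach some of these subtrees with a total marked count in $[s,2s)$. Together with that vertex as top, they form a piece. Repeat until no such vertex remains, at which point at most $s$ marked vertices are left. This gives at least $n/(4s)\ge k/8$ pieces, and the pieces are disjoint once their tops are removed.

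Choose piece $j$ uniformly among these. Let $B_j$ consist of $s$ of its marked vertices other than the top, and choose a root $r_j$ uniformly in $B_j$. Given the past, each vertex is a non-top member of the piece with probability at most $8/k$, and equals $r_j$ with probability at most $4/n$. Each vertex is a top at most once. We can therefore fix an outcome in which every $v$ lies in $O(\ln m)$ chosen pieces and
\[\textstyle\sum_jq_v(r_j)=O(\ln m).\]

\emph{Wires.} For each pair $j\in e$, independently draw a uniform vertex together with routes to it from $r_j$ and from $v_e$. Condition on both routes being clear, which has probability at least $1/2$. Their union is a \emph{wire}. It meets $W$ only at $v_e$, and it contains $v$ with probability at most $2q_v(r_j)+2q_v(v_e)$. By Lemma \ref{lem:code}(a), these probabilities sum to $O(w\ln m)$. Fix an outcome in which every cache lies on $O(w\ln m)$ wires.

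Finally, let $\mathcal T_j$ be a breadth-first tree, rooted at $r_j$, of the union of piece $j$ and its wires. The pieces avoid $W$, and $\kappa\ge k/400$. All four properties follow.
\end{IEEEproof}

\subsubsection{Proof of Proposition \ref{prop:lower}}
Keep the set $U$ and the trees of Lemma \ref{lem:embed}. Since $C\ge c_0\ln^4m$, each cache lies in at most $C$ trees. Use files $1,\dots,\kappa$ and $C$ further files as fillers, in a fixed order. In this proof only the caches in $U$ matter.

\emph{Honest configurations.} For $z\in\{0,1\}^\kappa$, place file $j$ at $v\in\mathcal T_j$ exactly when $z_j+\mathrm{depth}_j(v)$ is odd. Complete each cache with the first fillers. Let $\lambda_e(z)$ be the number of files $j\in e$ placed at $v_e$, and apply Lemma \ref{lem:code}(c). The honest configurations are those that come from some $z\in\mathcal Z$.

For an arbitrary configuration $y$, define
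\[z_j(y)=y_{r_j,j},\qquad\mu_e(y)=\sum_{j\in e}y_{v_e,j}.\]
An edge $uv$ of $\mathcal T_j$ is \emph{broken} if $y_{u,j}=y_{v,j}$. Let $\mathrm{br}(j,v)$ count the broken edges on the tree path from $r_j$ to $v$. If $\mathrm{br}(j,v)=0$, then $y_{v,j}\equiv z_j(y)+\mathrm{depth}_j(v)\pmod2$.

\emph{The tests.} For $i\in\mathcal J$ and $b\in\{0,1\}$, put $\theta=D\kappa s/(4w)$ and $\psi^b=\theta\,(\ind{z_i=b}-\Pi_i)$, where
\begin{align*}
\Pi_i={}&\sum_{I\ni i}\frac{16}{|\mathcal H_I|}\sum_{e\in\mathcal H_I}\Big(|\mu_e-t_e|+\sum_{j\in e}\mathrm{br}(j,v_e)\Big)\\
&+\frac{4w}{\kappa s}\sum_j\sum_{v\in B_j}\mathrm{br}(j,v).
\end{align*}
The penalty $\Pi_i$ vanishes at honest configurations. Each elementary term of $\psi^b$ is realized with mass $O(C)$:
\begin{itemize}
\item The functions $y_{v,j}$ and $\max(y_{u,j},y_{v,j})$, for an edge $uv$, are single requests.
\item For $-y_{v,j}$, request at $v$ every other file that $v$ holds in some honest configuration. There are at most $2C$ such files. The reward is at most $C-y_{v,j}$, with equality at honest configurations.
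\item The negated indicator of a broken edge equals $2\max(y_{u,j},y_{v,j})-y_{u,j}-y_{v,j}-1$.
\item We have $-|\mu_e-t_e|=\mu_e-t_e-2(\mu_e-t_e)_+$. Requesting the first $C-t_e$ fillers at $v_e$ earns at most $C-t_e-(\mu_e-t_e)_+$. Equality holds at honest configurations, by property 3 of Lemma \ref{lem:embed}.
\end{itemize}
The trees have depth $O(L)$, so $\psi^b$ is realized with mass $\tO(C\theta L)$.

To verify \eqref{eq:test}, we show that
\[\sum_{b=0}^1\big[\psi^b(y^b)-\rho(y,y^b)\big]\le\theta\quad\text{for all }y,y^0,y^1.\]
As before, we may assume that both summands are positive. Then $z_i(y^b)=b$ and $\Pi_i(y^b)<1$.

In each block containing $i$, fewer than $1/8$ of the checks are penalized in $y^0$ or in $y^1$. On every other check, $z(y^0)$ and $z(y^1)$ have the same parity. By Lemma \ref{lem:code}(b), these two vectors differ at more than $\kappa/w$ indices. These indices $j$ account for more than $\kappa s/w$ pairs $(j,v)$ with $v\in B_j$.

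In each $y^b$, fewer than $\kappa s/(4w)$ pairs have $\mathrm{br}(j,v)>0$. Hence $y^0_{v,j}\ne y^1_{v,j}$ for more than $\kappa s/(2w)$ pairs. So $\rho(y^0,y^1)\ge\theta$, and the triangle inequality completes the verification.

\emph{The regret.} The set $U$ thus supports more than $\kappa/10$ one-bit tests of amplitude $\theta=\tOm(Dn)$ and common length $\tau=\tO(C\theta L)$. Suppose that they receive $T_U\ge\kappa\tau$ slots, and run each one $\lfloor T_U/(\kappa\tau)\rfloor$ times. Their contribution in Lemma \ref{lem:test} is
\[\Omega\Big(\kappa\theta\sqrt{\frac{T_U}{\kappa\tau}}\Big)=\tOm\Big(\sqrt{\frac{DT_U\,nk}{CL}}\Big)=\tOm\Big(\sqrt{\frac{DT_U|U|}{C\chi(U)}}\Big).\]

Do this for every $U$ in a partition that attains $\Lambda$, with $T_U=T|U|/(\chi(U)\Lambda)$. These allocations sum to $T$. Each is at least $T/m^2$, which exceeds $\kappa\tau$ because $T\ge T_0$. The sets $U$ are disjoint, so their honest configurations can be chosen independently, and all combinations of answers occur. Summing the contributions gives $R_T^*(G)=\tOm(\sqrt{D\Lambda T/C})$. \hfill$\blacksquare$

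\end{document}
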